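# Robustness to Symmetric Label Noise Has a Critical Last-Layer Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep networks that estimate the noisy posterior consistently tolerate symmetric label noise of any probability $\alpha<\frac{K-1}{K}$, where $K$ is the number of classes. A network with fewer than $K-1$ units in its last hidden layer generally cannot estimate that posterior. How much noise can it tolerate? We answer this for cross-entropy training with arbitrarily expressive earlier layers. With $\eta=\alpha K/(K-1)$, the critical width has order $\log(1+(1-\eta)K)/\log(1/\eta)$. Well below it, there are balanced, almost separable problems that the same network solves from clean labels, but on which every minimizer of the noisy loss misclassifies almost every input. Conversely, on any almost separable problem, the number of widths that fail is at most of this order. For light noise we find the sharp constant: when $1\ll m\ll\log K/\log\log K$, the worst-case excess error at width $m$ jumps from $0$ to $1$ at $\alpha=K^{-(2+o(1))/m}$.

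## 1 Introduction

Let $(X,Y)\sim F$, with $X\in\mathbb R^d$ and $Y\in[K]$. Write $p(x)$ for the vector of posterior probabilities, $g^*$ for a Bayes rule and $L^*$ for its error. The training label $Z$ equals $Y$ with probability $1-\alpha$ and is otherwise uniform on the remaining classes. For $0<\alpha<\frac{K-1}{K}$, the noisy posterior is
$$q(x)=\lambda p(x)+\frac{\eta}{K}\mathbf 1,\qquad \eta=\frac{\alpha K}{K-1},\qquad\lambda=1-\eta .$$

A *network of width $m$* has logits $f(x)=Wh(x)+b$, where $W\in\mathbb R^{K\times m}$, $b\in\mathbb R^K$, and $h:\mathbb R^d\to\mathbb R^m$ is any measurable map. The map $h$ stands for all the earlier layers. The output is $\sigma(x)=\operatorname{softmax}f(x)$. The prediction $g_f(x)$ is the index of a largest coordinate of $\sigma(x)$, with ties broken by a rule that depends only on $\sigma(x)$. The network is trained on the noisy cross-entropy and judged by the clean error:
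$$R(f)=-\mathbb E\log\sigma_Z(X),\qquad L(f)=\mathbb P[g_f(X)\ne Y].$$

Since $q$ and $p$ order the classes identically, an $L_1$-consistent estimate of $q$ is asymptotically Bayes optimal. Priebe, Huang, Villar, Mu and Chen [1] conclude that consistent deep networks need no mitigation below $\frac{K-1}{K}$.

This argument makes a hidden demand on the architecture. If $L^*=0$, width one suffices to fit the clean posterior. But once all classes occur, any amount of symmetric noise raises the width needed to fit the posterior to $K-1$. Networks for very many classes are usually far narrower. Does their robustness survive the loss of consistency, and what replaces the threshold $\frac{K-1}{K}$?

**Related work.** The binary threshold goes back to Lugosi [2], and the multiclass threshold appears in [1], [3]. Whether consistency can be relaxed is asked in [1]. That paper contrasts its threshold with a tolerance of order $1/K$, proved in [4] for early-stopped least squares with one scalar output. Symmetric losses are robust for every model [5]. Convex losses can fail for binary linear models on fixed features [6], and this depends on the model [7]. In our setting the features are unrestricted, so the binary case has no obstruction.

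The rank constraint on the logits is known as the softmax bottleneck [8]. Recent work shows that narrow layers can still *represent* the leading probabilities [9], [10] and sparse posteriors [11]. We ask whether the loss *selects* a network with the right predictions. Studies of neural collapse treat label noise and label smoothing [12], [13], or many classes with clean labels [14]. For fixed label codes, exact convex calibration over all distributions needs dimension $K-1$ [15], while logarithmic dimension gives approximate guarantees [16]. We know of no earlier result that determines the classification breakdown point as a function of width.

**Our contribution.** We show that the critical width is
$$m_*=\frac{\log(1+\lambda K)}{\log(1/\eta)}$$
up to absolute constants (Theorems 1 and 2, Corollary 1). It has order $\log K$ at a fixed noise level, and grows like $\log(\lambda K)/\lambda$ near the threshold of [1]. Theorem 3 gives the sharp breakdown point $K^{-2/m}$ for light noise. The lower bounds hold for every global minimizer. They rest on Lemma 3, which shows that a minimizer merges two slightly confusable classes unless it is confident about one of them or already misclassifies one.

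## 2 Main Results

We first bound the error from above, then construct distributions on which narrow networks fail, and finally locate the transition.

**Definition 1 (Limiting excess error).** Let $R_m$ be the infimum of $R$ over networks of width $m$, and let $R_\infty=H(Z\mid X)$. Put
$$\mathcal E_m=\lim_{\delta\downarrow0}\ \sup\{L(f)-L^*:\ f\text{ has width }m,\ R(f)\le R_m+\delta\}.$$

Any training procedure whose loss converges to $R_m$ has limiting excess error at most $\mathcal E_m$. For $m\ge K-1$ we have $R_m=R_\infty$. Such procedures are then $L_1$-consistent by Pinsker's inequality, and $\mathcal E_m=0$ by [1].

We use one result from convex geometry, in Theorem 3 only.

**Theorem (Naszódi, Nazarov and Ryabogin [17]).** *There is an absolute constant $C$ with the following property. If $\mathcal B\subset\mathbb R^r$ is a convex body with centroid at the origin and $0<\varepsilon<\frac12$, then some polytope $P$ with at most $C^r\varepsilon^{-(r-1)/2}$ vertices satisfies $(1-\varepsilon)\mathcal B\subset P\subset\mathcal B$.*

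**Theorem 1 (Few widths fail).** *For every distribution $F$:*

*(a) $\sum_{m\ge1}\mathcal E_m^2\le4\log(1+\lambda K)/\lambda$.*

*(b) If $L^*\le\sqrt\eta$ or $\eta\ge\frac1{16}$, then $\sum_{m\ge1}\mathcal E_m^2\le64m_*+15$.*

*(c) If $\lambda K\ge1$ and $\tau=\log(1+\lambda K/\eta)$, then $\mathcal E_m^2\le6\tau^2/(\lambda m)+12\tau L^*$ for every $m\ge1$.*

The proof uses two lemmas. The first is a greedy improvement step in the style of [18]: if a network makes errors, one more unit lowers its loss.

**Lemma 1.** *For $m\ge0$ and $0\le\alpha<\frac{K-1}K$,*
$$\sum_{j\ge m}\mathcal E_j^2\le\frac{4(R_m-R_\infty)}{\lambda^2}.$$

*Proof.* Let $f$ have width $j$ and finite loss. For $\xi\in\{\pm1\}^K$ put $a(x)=\langle q(x)-\sigma(x),\xi\rangle$. The network $f+a\xi$ has width $j+1$. By Hoeffding's lemma,
$$R(f+a\xi)-R(f)=\mathbb E\Big[\log\sum_k\sigma_ke^{a\xi_k}-a\langle q,\xi\rangle\Big]\le-\tfrac12\mathbb E a^2 .$$
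Averaging over $\xi$ gives $\mathbb E\|q-\sigma\|_2^2\le2(R(f)-R_{j+1})$.

At a given $x$, let $y=g^*(x)$, $k=g_f(x)$ and $\Delta=p_y-p_k$, so that $\mathbb E\Delta=L(f)-L^*$. Since $\sigma_k\ge\sigma_y$,
$$\lambda\Delta=q_y-q_k\le(q_y-\sigma_y)-(q_k-\sigma_k)\le\sqrt2\,\|q-\sigma\|_2 .$$
Hence $\lambda^2\mathcal E_j^2\le4(R_j-R_{j+1})$. Sum over $j$. ∎

**Lemma 2.** *If $n,r$ are positive integers with $n^r\ge K$, and $\beta\ge1$, then*
$$R_r\le r\big[\beta(n-1)^2(\alpha+L^*)+4e^{-\beta}\big].$$

*Proof.* Choose distinct points $c_1,\dots,c_K\in[n]^r$ and use the logits $-\beta\|c_{g^*(x)}-c_k\|^2$. After dropping a term independent of $k$, this is a network of width $r$. Its log-normalizer is at most $r\log\sum_{j\in\mathbb Z}e^{-\beta j^2}\le4re^{-\beta}$. The rest of the loss is $\beta\|c_{g^*(X)}-c_Z\|^2$. This is at most $\beta r(n-1)^2$, and is nonzero with probability at most $\alpha+L^*$. ∎

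*Proof of Theorem 1.* Let $e_y$ be the $y$th basis vector and $q^y=\lambda e_y+\frac\eta K\mathbf 1$, so that $q=\sum_yp_yq^y$.

(a) Use zero logits and the convexity of relative entropy:
$$R_0-R_\infty\le\mathrm{KL}\big(q^y\,\|\,\tfrac1K\mathbf 1\big)=\lambda\log(\eta+\lambda K)+\frac\eta K\sum_k\log(Kq^y_k).$$
The last sum is nonpositive by Jensen's inequality. Apply Lemma 1.

(b) If $\eta\ge\frac1{16}$, then $\log(1/\eta)\le3\lambda$, and (a) gives the bound $12m_*$. Otherwise take
$$n=\lceil\eta^{-1/4}\rceil,\qquad r=\lceil4\log K/\log(1/\eta)\rceil,\qquad\beta=1 .$$
Since $\alpha+L^*\le\frac54\sqrt\eta$, Lemma 2 gives $R_r\le3r$. Lemma 1 and $\lambda>\frac{15}{16}$ then give $\sum_{m\ge1}\mathcal E_m^2\le r+12r/\lambda^2\le15r$. Finally, $K^\lambda\le1+\lambda K$ implies $r\le1+\frac{64}{15}m_*$.

(c) Take independent uniform $\xi_k\in\{\pm1\}^m$ and the logits $\frac\tau m\langle\xi_y,\xi_k\rangle$, where $y=g^*(x)$. Average the loss over these vectors, using Jensen's inequality and $\cosh t\le e^{t^2/2}$:
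$$R_m\le\frac{\tau^2}{2m}+\mathbb E\big[\log(e^\tau+K-1)-\tau q_y\big]=\frac{\tau^2}{2m}+R_\infty+\mathbb E\,\mathrm{KL}(q\|q^y).$$
The equality holds because $q^y=\operatorname{softmax}(\tau e_y)$. We have $\mathrm{KL}(q^k\|q^y)=\lambda\tau$ for $k\ne y$, so by convexity the last term is at most $\lambda\tau L^*$.

For any network, with $y,k,\Delta$ as in Lemma 1 and $k\ne y$, we have $q_y+q_k\le3\lambda$. Therefore
$$\frac{\lambda\Delta^2}6\le(\sqrt{q_y}-\sqrt{q_k})^2\le2\sum_i(\sqrt{q_i}-\sqrt{\sigma_i})^2\le2\,\mathrm{KL}(q\|\sigma).$$
Thus $\mathcal E_m^2\le12(R_m-R_\infty)/\lambda$, which proves (c). ∎

We now turn to the lower bound.

**Definition 2 (Grouped classes).** Let $J\ge2$ divide $K$ and let $0<\gamma<1$. Partition $[K]$ into groups of size $J$. Under $F_{\gamma,J}$, the input $X$ is uniform on $K$ points, which we identify with $[K]$. With probability $1-\gamma$ we set $Y=X$. Otherwise $Y$ is uniform on the group of $X$.

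The classes are balanced, $g^*(x)=x$, and $L^*=\gamma(1-1/J)$. Every network satisfies
$$L(f)-L^*\ge(1-\gamma)\,\mathbb P[g_f(X)\ne X].\tag{1}$$

**Theorem 2 (Narrow networks fail).** *Let $F=F_{\gamma,J}$.*

*(a) With clean labels, $\mathcal E_m=0$ for all $m\ge J$.*

*(b) With noisy labels, $R_m$ is attained. If $\lambda\gamma K>J$, every minimizer $f$ of width $m$ satisfies*
$$\mathbb P[g_f(X)=X]\le\frac1J+\frac{18(m+2)\log(1/\eta)}{\log(\lambda\gamma K/J)} .$$

The main step replaces one class by a copy of another, as in Zykov symmetrization [19]. Write $\sigma_{xk}=\sigma_k(x)$ and $\kappa=\lambda\gamma/J+\eta/K$.

**Lemma 3 (Merging).** *Let $f$ minimize $R$ at width $m$ under $F_{\gamma,J}$. Let $i\ne j$ lie in the same group, and suppose that $\sigma_{ij}\le\sigma_{ii}\le\kappa$ and $\sigma_{ji}\le\sigma_{jj}\le\kappa$. Then $\sigma(i)=\sigma(j)$. Consequently,*
$$\mathbb P[g_f(X)=X]\le\frac1J+\mathbb P[\sigma_{XX}>\kappa].\tag{2}$$

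*Proof.* The noisy posterior $q_{xk}$ equals $\kappa+\lambda(1-\gamma)$ for $k=x$, equals $\kappa$ elsewhere in the group of $x$, and equals $\eta/K$ outside it. For a $K\times K$ matrix $S$ with positive entries, put
$$\Phi(S)=\sum_{x,k}(S_{xk}-q_{xk}\log S_{xk}).$$
Suppose that normalizing the rows of $S$ gives the outputs of a network $f'$. Then $\log t\le t-1$ implies $KR(f')\le\Phi(S)-K$, with equality if the rows already sum to one.

Let $\pi:[K]\to[K]$ send $j$ to $i$ and fix everything else, and put $S^i_{xk}=\sigma_{\pi(x)\pi(k)}$. After normalization, this is the network of width $m$ obtained by giving $j$ the feature, weight vector and bias of $i$. Define $S^j$ symmetrically. By minimality,
$$\Phi(S^i)+\Phi(S^j)-2\Phi(\sigma)\ge0 .$$

For $k\notin\{i,j\}$ we have $q_{ik}=q_{jk}$ and $q_{ki}=q_{kj}$. So all terms outside the block $\{i,j\}^2$ cancel. Inside the block, the terms with coefficient $\lambda(1-\gamma)$ cancel too. With $\chi(t)=t-\kappa\log t$, what remains is
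$$2\big[\chi(\sigma_{ii})-\chi(\sigma_{ij})\big]+2\big[\chi(\sigma_{jj})-\chi(\sigma_{ji})\big]\ge0 .$$
Since $\chi$ is strictly decreasing on $(0,\kappa]$, this forces $\sigma_{ij}=\sigma_{ii}$ and $\sigma_{ji}=\sigma_{jj}$.

Let $C_x(\theta)=\log\sum_ke^{\theta_k}-\langle q(x),\theta\rangle$. Each $f(x)$ minimizes $C_x$ on the affine space $W\mathbb R^m+b$. The functions $C_i$ and $C_j$ agree wherever $\theta_i=\theta_j$, and in particular at $f(i)$ and $f(j)$. Hence
$$C_i(f(j))=C_j(f(j))\le C_j(f(i))=C_i(f(i)).$$
So $f(j)$ also minimizes $C_i$. As $C_i$ is strictly convex modulo constant vectors, $\sigma(i)=\sigma(j)$.

Inputs with equal outputs receive equal predictions. Each group therefore contains at most one $x$ with $g_f(x)=x$ and $\sigma_{xx}\le\kappa$. This proves (2). ∎

The next lemma says that noise keeps a narrow network from being confident. It is proved in the Appendix. Throughout, write
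$$\ell(x,k)=\log(K\sigma_k(x)),\qquad c(x)=-\frac1K\sum_k\ell(x,k)\ge0 .$$
Then $R(f)=\log K-\lambda\mathbb E\ell(X,Y)+\eta\,\mathbb Ec(X)$. A minimizer does at least as well as zero logits, so it satisfies
$$\eta\,\mathbb Ec(X)\le\lambda\,\mathbb E\ell(X,Y).\tag{3}$$

**Lemma 4.** *Under $F_{\gamma,J}$, every network of width $m$ that satisfies (3) has $\mathbb E[\ell(X,X)_+]\le18(m+2)\log(1/\eta)$.*

*Proof of Theorem 2.* (a) Let $t(k)$ be the index of the group of $k$, and $u(k)\in[J]$ its position in that group. Consider the logits
$$-\beta\,(t(x)-t(k))^2+\mathbf 1\{u(x)=u(k)\}\log\big(1+J(1-\gamma)/\gamma\big).$$
The first term needs one feature and the second needs $J-1$. As $\beta\to\infty$ the output tends to $p(x)$. So $R_J=R_\infty$ for clean labels, and Lemma 1 applies.

(b) Center each row of the $K\times K$ logit matrix. The matrices whose rows lie in an affine space of dimension at most $m$ form a closed set. On this set $R$ is continuous, and it is coercive because every $q_{xk}$ is positive. So a minimizer exists. Markov's inequality gives
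$$\mathbb P[\sigma_{XX}>\kappa]\le\frac{\mathbb E[\ell(X,X)_+]}{\log(K\kappa)}.$$
Now use $K\kappa\ge\lambda\gamma K/J$, Lemma 4 and (2). ∎

For light noise the two sides meet at an exact constant.

**Theorem 3 (Sharp breakdown point).** *Fix $s>0$. Let $K\to\infty$ and $m\to\infty$ with $m=o(\log K)$, and put $\alpha=K^{-s/m}$.*

*(a) If $s>2$, then $\sum_{j\ge m}\mathcal E_j^2=o(m)$, uniformly over distributions with $L^*\le\alpha$. If moreover $m=o(\log K/\log\log K)$, the sum tends to zero, and so does $\mathcal E_m$.*

*(b) If $s<2$, fix $J\ge2$ and let $K$ run through multiples of $J$. Then $F_{\alpha,J}$ has $L^*\le\alpha$, and every minimizer of width $m$ has $L(f)\ge1-1/J-o(1)$.*

*Proof.* Note that $\alpha\to0$, $\alpha=K^{-o(1)}$ and $\alpha\le\eta\le2\alpha$.

(a) Apply Lemma 2 with $r=m$, $n=\lceil K^{1/m}\rceil$ and $\beta=\log(1/\alpha)$. Since $(n-1)^2\le\alpha^{-2/s}$,
$$R_m\le m\big[2\alpha^{1-2/s}\log(1/\alpha)+4\alpha\big]=2s\,\alpha^{1-2/s}\log K+4m\alpha .$$
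The middle expression is $o(m)$. Under the extra assumption, $\alpha$ decays faster than every power of $1/\log K$, so the last expression is $o(1)$. Apply Lemma 1.

(b) Here $\log(K\kappa)\ge(1-o(1))\log K$. By (1) and (2), it suffices to show that $\mathbb P[\ell(X,X)>\log(K\kappa)]\to0$.

Fix $\delta>0$ with $s/2+2\delta<1$. Put $T=\log K/(\eta\delta)$ and $\varepsilon=\eta\delta^3$. Since $\ell\le\log K$, inequality (3) gives $\mathbb P[c(X)>T]\le\delta$.

Let $V\subset\mathbb R^K$ be spanned by $\mathbf 1$, $b$ and the columns of $W$, so that $\dim V\le m+2$. The set
$$\mathcal B=\Big\{z\in V:\ \frac1K\sum_ke^{z_k}\le1,\ \ \frac1K\sum_kz_k\ge-T\Big\}$$
is compact and convex, and $-\frac T2\mathbf 1$ is interior to it in $V$. It contains $\ell(x,\cdot)$ whenever $c(x)\le T$.

Let $z^0$ be the centroid of $\mathcal B$. By [17], there are $v^1,\dots,v^N\in\mathcal B$ whose convex hull contains $(1-\varepsilon)\mathcal B+\varepsilon z^0$, with
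$$\log N\le\frac{m+1}2\log\frac1\eta+O_\delta(m)\le\Big(\frac s2+o(1)\Big)\log K .$$
Taking the $x$th coordinate, we get, whenever $c(x)\le T$,
$$(1-\varepsilon)\,\ell(x,x)\le\max_iv^i_x-\varepsilon z^0_x .\tag{4}$$

We bound both terms by Markov's inequality, using that $X$ is uniform. First, $\mathbb E\exp(\max_iv^i_X)\le N$, so $\max_iv^i_X\le\log(N/\delta)$ with probability at least $1-\delta$. Second, $\log K-z^0_X$ is nonnegative with mean at most $2T$. So $-\varepsilon z^0_X\le2\varepsilon T/\delta=2\delta\log K$ with probability at least $1-\delta$.

By (4), with probability at least $1-3\delta$,
$$\ell(X,X)\le(s/2+2\delta+o(1))\log K .$$
For large $K$ this is less than $\log(K\kappa)$. Let $\delta\downarrow0$. ∎

**Remark 1 (Exact optimality needs full width).** For every $0<\alpha<\frac{K-1}K$ and $1\le m\le K-2$, some distribution with $L^*=0$ has $\mathcal E_m>0$.

To see this, let $X=Y$. Spread mass $1-\varepsilon$ evenly on the first $m+1$ classes and mass $\varepsilon$ evenly on the rest. Work modulo constant vectors, with $\tau$ as in Theorem 1. A network of width $m$ can fit the first $m+1$ inputs exactly, so $R_m-R_\infty=O(\varepsilon)$. As $\varepsilon\to0$, minimizers therefore satisfy $f(x)\to\tau e_x$ for $x\le m+1$.

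These limits are affinely independent, so $W\mathbb R^m+b$ converges to their affine hull. For $x>m+1$, strict convexity and coercivity show that $f(x)$ converges to the minimizer of $C_x$ on that hull. By symmetry this is $\tau(e_1+\dots+e_{m+1})/(m+1)$. For small $\varepsilon$, every class beyond the first $m+1$ is thus misclassified.

**Remark 2 (Symmetric noise can be the harder kind).** Suppose instead that label $k$ flips to $k+1 \bmod K$ with probability $\alpha<\frac12$, as in the second experiment of [1]. If $L^*=0$ and $K\ge3$, width two is enough. Place the class weights on a regular polygon. For an input of class $k$, send $h(x)$ to infinity along the outer normal of the edge $\{k,k+1\}$, with a tangential component that fixes the odds at $(1-\alpha)/\alpha$. The output tends to the noisy posterior, so near-minimizers are $L_1$-consistent and asymptotically Bayes optimal. By Remark 1, no such guarantee holds for symmetric noise once $K\ge4$.

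Theorems 1 and 2 together identify the critical width over the whole range of noise levels.

**Corollary 1.** *Let $K$ be even, $\lambda K\ge256$ and $m_*\ge2$. Let $N_*$ be the largest number of widths $m\ge1$ with $\mathcal E_m\ge\frac14$, over all distributions with $L^*\le\sqrt\eta$. Then*
$$\frac{m_*}{240}-3\le N_*\le1024\,m_*+240 .$$
*The lower bound is witnessed by a balanced distribution on which every width $m\le m_*/240-2$ fails, although every width $m\ge2$ is Bayes optimal with clean labels.*

*Proof.* The upper bound follows from Theorem 1(b). For the lower bound take $J=2$ and $\gamma=(\lambda K)^{-1/2}\le\frac1{16}$. The condition $m_*\ge2$ gives $\eta\ge1/(\lambda K)$, so $L^*\le\sqrt\eta$. Also $\log(\lambda\gamma K/2)\ge\frac13\log(1+\lambda K)$. By Theorem 2 and (1),
$$\mathcal E_m\ge\frac{15}{16}\Big(\frac12-\frac{54(m+2)}{m_*}\Big)\ge\frac14$$
whenever $m+2\le m_*/240$. ∎

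With the same $\gamma$ and any fixed $J$, Theorem 2 gives error at least $1-1/J-o(1)$ when $\lambda K\to\infty$ and $1\le m=o(m_*)$.

## 3 Numerical Illustration

The table evaluates $m_*$. It shows the scale in our theorems, without their constants. No networks were trained.

| | $\eta=0.01$ | $\eta=0.2$ | $\eta=0.9$ | $\eta=0.99$ |
|---|---|---|---|---|
| $K=10$ | 0.5 | 1.4 | 6.6 | 9.5 |
| $K=10^3$ | 1.5 | 4.2 | 44 | 239 |
| $K=10^6$ | 3.0 | 8.4 | 109 | 916 |

With ten classes, as in the experiments of [1], nine units already remove the constraint. The effect appears when there are many classes. For example, take $K=10^6$, $\eta=0.99$, $\gamma=0.1$ and $J=2$, so that the Bayes error is $5\%$. Width two attains this error from clean labels, and full width attains it from noisy labels. By Theorem 2, every noisy minimizer of width two has error above $39\%$.

## 4 Discussion

Robustness to symmetric label noise does not need a last layer wide enough to estimate the noisy posterior. It does need width of order $m_*$, and exact Bayes optimality needs width $K-1$. The lower bounds use only $K$ distinct inputs, so more depth or more data cannot remove them. Label smoothing has the same population objective, so all the results apply to it, with $\eta$ as the smoothing weight.

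The results have three limits. First, they concern the population loss and do not say whether gradient descent reaches its minimum. Since the failure in Lemma 3 is an exact merging of classes, a network near a minimizer could still separate those classes by a vanishing margin.

Second, Theorem 1(b) counts the failing widths without showing that they are the smallest ones. For fixed $\alpha$ and $L^*=o(1/\log K)$, Theorem 1(c) confines them to $m=O(\log^2K)$. We do not know whether all of them are $O(\log K)$.

Third, we have the sharp constant only as $\alpha\to0$. Finding it at a fixed noise level remains open.

## References

[1] C. E. Priebe, N. Huang, S. Villar, C. Mu and L. Chen, "Deep learning is provably robust to symmetric label noise," arXiv:2210.15083, 2022.

[2] G. Lugosi, "Learning with an unreliable teacher," *Pattern Recognition*, 1992.

[3] D. Oyen et al., "Robustness to label noise depends on the shape of the noise distribution in feature space," arXiv:2206.01106, 2022.

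[4] M. Li, M. Soltanolkotabi and S. Oymak, "Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks," *AISTATS*, 2020.

[5] A. Ghosh, H. Kumar and P. S. Sastry, "Robust loss functions under label noise for deep neural networks," *AAAI*, 2017.

[6] P. M. Long and R. A. Servedio, "Random classification noise defeats all convex potential boosters," *Machine Learning*, 2010.

[7] Y. Mansour, R. Nock and R. C. Williamson, "Random classification noise does not defeat all convex potential boosters irrespective of model choice," *ICML*, 2023.

[8] Z. Yang, Z. Dai, R. Salakhutdinov and W. W. Cohen, "Breaking the softmax bottleneck: a high-rank RNN language model," *ICLR*, 2018.

[9] N. Godey and Y. Artzi, "Lost in backpropagation: the LM head is a gradient bottleneck," arXiv:2603.10145, 2026.

[10] R. Basri and D. Jacobs, "The softmax bottleneck does not limit the probabilities of the most likely tokens," *ICLR*, 2026.

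[11] N. Zucchet, H. D. Lee and S. Linderman, "Language models suffer from a curse of ambiguity," arXiv:2608.15448, 2026.

[12] D. A. Nguyen et al., "Memorization-dilation: modeling neural collapse under label noise," arXiv:2206.05530, 2022.

[13] L. Guo et al., "Cross entropy versus label smoothing: a neural collapse perspective," arXiv:2402.03979, 2024.

[14] J. Jiang et al., "Generalized neural collapse for a large number of classes," *ICML*, 2024.

[15] H. G. Ramaswamy and S. Agarwal, "Convex calibration dimension for multiclass loss matrices," *JMLR*, 2016.

[16] D. Hsu, S. M. Kakade, J. Langford and T. Zhang, "Multi-label prediction via compressed sensing," *NeurIPS*, 2009.

[17] M. Naszódi, F. Nazarov and D. Ryabogin, "Fine approximation of convex bodies by polytopes," *American Journal of Mathematics*, 2020; arXiv:1705.01867.

[18] T. Zhang, "Sequential greedy approximation for certain convex optimization problems," *IEEE Transactions on Information Theory*, 2003.

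[19] A. A. Zykov, "On some properties of linear complexes," *Matematicheskii Sbornik*, 1949.

[20] V. H. de la Peña, M. J. Klass and T. L. Lai, "Pseudo-maximization and self-normalized processes," *Probability Surveys*, 2007.

[21] A. Blum and A. Kalai, "Universal portfolios with and without transaction costs," *Machine Learning*, 1999.

## Appendix: Proof of Lemma 4

The width enters through the following inequality. Its proof combines the method of mixtures [20] with the shrinking argument of [21].

**Lemma 5.** *Let $A,B$ be finitely supported random vectors in $\mathbb R^r$, possibly dependent, with $\mathbb EA=0$. Put $\Lambda(v)=\log\mathbb Ee^{\langle A,v\rangle}$. For $0<\rho<1$,*
$$\mathbb E\big[\rho\langle A,B\rangle-\Lambda(B)\big]\le r\log\frac1{1-\rho}.$$

*Proof.* By projecting $B$, we may assume that the support of $A$ spans $\mathbb R^r$. The case $r=0$ is trivial. Otherwise $\Lambda$ grows at least linearly, so there is a probability density $\mu\propto\exp(-\frac{1-\rho}\rho\Lambda)$ with a finite mean $\bar u$. Define
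$$M(a)=\int e^{\langle a,v\rangle-\Lambda(v)}\mu(v)\,dv,$$
so that $\mathbb EM(A)=1$.

For any $v_0$, substitute $v=\rho v_0+(1-\rho)u$. Convexity gives $\Lambda(v)/\rho\le\Lambda(v_0)+\frac{1-\rho}\rho\Lambda(u)$, and hence
$$M(a)\ge(1-\rho)^re^{\rho\langle a,v_0\rangle-\Lambda(v_0)}\int e^{(1-\rho)\langle a,u\rangle}\mu(u)\,du .$$
By Jensen's inequality the last integral is at least $e^{(1-\rho)\langle a,\bar u\rangle}$. Put $(a,v_0)=(A,B)$, take logarithms and then expectations, and use $\mathbb EA=0$ and $\mathbb E\log M(A)\le0$. ∎

*Proof of Lemma 4.* Let $U$ be either $X$ or $Y$. Both are uniform on $[K]$. Put
$$D(x)=\mathbb E[\ell(X,U)\mid X=x],\qquad a_U=\mathbb E[D(X)_+],\qquad\bar c=\mathbb Ec(X).$$
Our goal is to bound $a_X=\mathbb E[\ell(X,X)_+]$.

Let $\ell'(x,k)=\mathbf 1\{D(x)>0\}\,\ell(x,k)$. This matrix has rank at most $m+2$, so we can write $\ell'(x,k)=\langle\phi(x),\omega_k\rangle$ with vectors in $\mathbb R^{m+2}$. It satisfies
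$$\frac1K\sum_ke^{\ell'(x,k)}=1\ \text{ for all }x,\qquad\mathbb E\ell'(X,U)=a_U,\qquad c':=-\langle\mathbb E\phi(X),\mathbb E\omega_U\rangle\in[0,\bar c].$$

To get the right dependence on $\lambda$, we apply Lemma 5 to sums. Take $n$ independent copies $(X_i,U_i)$ of $(X,U)$ and set
$$A=\sum_{i=1}^n\big(\phi(X_i)-\mathbb E\phi(X)\big),\qquad B=\sum_{i=1}^n\omega_{U_i}.$$
Then $\mathbb E\langle A,B\rangle=n(a_U+c')$. If $X_0$ is a further independent copy of $X$, Jensen's inequality gives
$$\mathbb E\Lambda(B)\le n\log\mathbb E\prod_{i=1}^ne^{\ell'(X_0,U_i)}+n^2c'=n^2c' .$$
Lemma 5 therefore yields
$$a_U\le\Big(\frac n\rho-1\Big)\bar c+Q,\qquad Q=\frac{m+2}{\rho n}\log\frac1{1-\rho}.\tag{5}$$

Choose $\nu=2\lambda/(1+\lambda)$, $n=\lceil1/(3\nu)\rceil$ and $\rho=n\nu$. Then $\rho<1$, as the two cases below show, and $n/\rho-1=\eta/(2\lambda)$. By (3), $\eta\bar c\le\lambda a_Y$, so (5) gives $a_U\le a_Y/2+Q$. Taking $U=Y$ gives $a_Y\le2Q$. Taking $U=X$ then gives $a_X\le2Q$.

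If $\nu\ge\frac13$, then $n=1$ and $1-\rho=\eta/(1+\lambda)\ge\eta^2$. Hence $2Q\le12(m+2)\log(1/\eta)$.

If $\nu<\frac13$, then $\frac13\le\rho<\frac23$, so
$$\frac1{\rho^2}\log\frac1{1-\rho}\le\frac1{\rho(1-\rho)}\le\frac92 .$$
Since $1/(\rho n)=\nu/\rho^2$, we get $2Q\le9(m+2)\nu\le18(m+2)\lambda\le18(m+2)\log(1/\eta)$. ∎
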